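# Dimension reduction for integrative survival analysis with many small populations: a sharp $\log\log J$ threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $J$ Cox proportional hazards models whose coefficient vectors lie in a common low-dimensional factor space. For fixed $J$, Molstad and Patra (2021) derived the normal limit of the rank-constrained maximum partial likelihood estimator. We determine how small the populations can be, as $J$ grows, for that limit to remain attainable. If the predictors have bounded densities, $C\log\log J$ subjects per population suffice. An explicit estimator then recovers the factor space at the square root of the total sample size, with the covariance of the fixed-$J$ theory. Baseline hazards, censoring mechanisms and predictor distributions may all differ between populations. The order $\log\log J$ is sharp: with at most $c\log\log J$ subjects per population, no estimator attains this rate. Without the density condition, order $\log J$ subjects are necessary.

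**Keywords:** Cox proportional hazards model, dimension reduction, incidental parameters, integrative survival analysis, minimax lower bound, reduced-rank regression.

## 1 Introduction

Survival studies are often divided into fine groups, such as tumor subtypes, registries or treatment centers. A joint analysis is attractive because no single group is large enough to show which combinations of predictors matter. A finer division makes the model within each group more credible, but every new group brings its own parameters. In this article, we ask how small the groups can become before the benefit of pooling is lost.

Suppose that the hazard in population $j\in[J]=\{1,\dots,J\}$ is
$$h_j(t\mid x)=h_{j0}(t)\exp(x^\top b_j),\qquad x\in\mathbb R^p,\tag{1}$$
and that $B_*=(b_1,\dots,b_J)$ has rank $r<p$. Write $B_*=UV^\top$, where $U\in\mathbb R^{p\times r}$ has orthonormal columns, so that $b_j=Uv_j$. We call $\operatorname{col}(U)$ the factor space. Population $j$ contributes $n_j$ subjects and has partial likelihood information $D_j$ per subject. Let $n=\sum_jn_j$ and $m=\min_jn_j$.

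Theorem 1 of Molstad and Patra (2021) treats fixed $p$ and $J$, with every $n_j$ proportional to $n$. It shows that the rank-constrained maximum partial likelihood estimator is asymptotically normal about $B_*$ with covariance
$$\Sigma=T(T^\top\mathbf DT)^+T^\top,\qquad T=[V\otimes I_p,\ I_J\otimes U],\qquad \mathbf D=\operatorname{BlockDiag}(n_1D_1,\dots,n_JD_J).\tag{2}$$
This formula suggests that the factor space can be learned at rate $n^{-1/2}$, however the subjects are divided. When $J$ is large, the obstacle is the incidental parameter problem of Neyman and Scott (1948): small biases within the populations accumulate. Removing the bias to a fixed order lets $J$ grow polynomially in $m$. Even a bias of order $e^{-cm}$ would only permit exponential growth.

We show that $J$ may grow doubly exponentially in $m$, and no faster. Theorem 1 gives an estimator that attains the normal limit with covariance (2) when $m\ge C_0\log\log J$ and the predictors have bounded densities. Theorem 2 shows that no estimator of the factor space is $\sqrt n$-consistent when $m\le c_0\log\log J$. Proposition 1 shows that the density condition cannot be removed.

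In what follows, a subject is a triple $(y,\delta,x)$, where $y$ is the smaller of the failure and censoring times and $\delta$ indicates a failure. The risk set at $y_i$ is $\mathcal R_i$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $U_\perp$ for an orthonormal complement of $U$. We let $\Pi=UU^\top$ and $P_{U,D}=U(U^\top DU)^{-1}U^\top D$.

## 2 Methodology

### 2.1 Estimation criterion

To find the factor space, we do not need unbiased estimates of the $b_j$. It is enough to have statistics $\beta_j$ whose means are *proportional* to the $b_j$. The constants of proportionality may be unknown and may differ between populations. This freedom lets us set $\beta_j=0$ on unfavorable samples at no cost in bias.

Let $\hat b_j$ and $\hat D_j$ be pilot estimates from a separate part of each sample. Let $\hat U$ hold the leading $r$ orthonormal eigenvectors of $\hat G=n^{-1}\sum_jn_j\hat b_j\hat b_j^\top$, and let $\hat U_\perp$ hold the others. Put
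$$\hat v_j=\hat U^\top\hat b_j,\qquad \hat W_j=(\hat U_\perp^\top\hat D_j^{-1}\hat U_\perp)^{-1}.$$
We estimate the factor space by $\operatorname{col}(\hat U+\hat U_\perp\hat\Theta)$, where $\hat\Theta\in\mathbb R^{(p-r)\times r}$ solves the linear equation
$$\sum_{j=1}^Jn_j\hat W_j\big(\hat U_\perp^\top\beta_j-\Theta\,\hat U^\top\beta_j\big)\hat v_j^\top=0.\tag{3}$$
If the system is singular, we take $\hat\Theta=0$. When $E(\beta_j\mid\text{pilots})\propto b_j$, every term of (3) has mean zero at the true factor space. Section 3 constructs $\beta_j$ for which this holds with error $O\{1/(Jn_j)\}$ and with no first-order loss of precision.

### 2.2 Related methods and analyses

The closest work is that of Molstad and Patra (2021), who introduced the model and the covariance (2). Yu et al. (2026) use a low-rank Cox model to transfer risk predictions between cohorts. Niu et al. (2024) study estimation rates for shared representations across many tasks.

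Our problem also belongs to the literature on nonlinear panel models. Hahn and Newey (2004) remove the leading incidental parameter bias. Bonhomme, Jochmans and Weidner (2024) build on the projected scores of Waterman and Lindsay (1996) to obtain estimating equations that are orthogonal to any fixed order $q$. In our notation, they require $J=o(m^q)$. Bonhomme et al. (2026) extend this approach to moment condition models. Dhaene and Weidner (2023) approximate the functional differencing of Bonhomme (2012), and Beyhum et al. (2026) go beyond corrections of fixed order for average effects. For panels of fixed length, Chamberlain (2010) showed that the information for a common parameter can vanish. We know of no published doubly logarithmic threshold for model (1).

Several of our tools are borrowed.

- The reduction of a pair of survival times to a logistic model appears in Holt and Prentice (1974).
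- Estimating a natural parameter by integration by parts is the device of Hudson (1978).
- Equation (3) is a split-sample instrumental variables equation, in the spirit of Angrist, Imbens and Krueger (1999). We cross-fit it as in Schick (1986).
- Lower bounds from priors built by polynomial approximation follow Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

## 3 Computation

### 3.1 Computing $\beta_j$ within a population

Discard at most five subjects so that $n_j=6q$. Split the rest into a *pilot* fold, a *score* fold and a *matching* fold, each of size $2q$. We suppress $j$ in this subsection. The constant $K$ is the bound in the assumptions of Section 4.

For a pair of subjects, define
$$z=(x_1-x_2)\{\delta_1\mathbf 1(y_1<y_2)-\delta_2\mathbf 1(y_2<y_1)\}.$$
Given the unordered pair $\{z,-z\}$, the sign of $z$ follows a logistic model with coefficient $b$, free of the baseline hazard (Lemma 1).

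**Step 1: pilot fold.** Form $q$ disjoint pairs. Let $\hat b$ minimize $\sum_i\exp(-b^\top z_i/2)$ over $\|b\|\le K$. Let $\hat D$ be the observed partial likelihood information per subject at $\hat b$, with eigenvalues below $1/K$ raised to $1/K$.

**Step 2: score fold.** With all sums taken over this fold, define
$$f(u)=\hat b+u+\frac{\hat D^{-1}}{2q}\sum_i\delta_i\,\frac{\sum_{l\in\mathcal R_i}(x_i-x_l)e^{x_l^\top(\hat b+u)}}{\sum_{l\in\mathcal R_i}e^{x_l^\top\hat b}}=\hat b+u+\sum_lc_le^{x_l^\top u}.\tag{4}$$
The second equality defines the vectors $c_l$. The value $f(0)$ is the usual one-step estimator. At the unknown point $u_*=b-\hat b$, the value $f(u_*)$ is exactly unbiased for $b$. The next step estimates a multiple of $f(u_*)$.

**Step 3: matching fold.** Form $q$ disjoint pairs and compute
$$S=\frac1{2\sqrt q}\sum_{i=1}^q\{z_i-z_i\tanh(\hat b^\top z_i/2)\}.$$
Let $\mu$ be the law of $S$ when each $z_i$ is independently replaced by $\zeta\in\{z_i,-z_i\}$ with probability proportional to $e^{\hat b^\top\zeta/2}$. This law has mean zero. Let $\Gamma$ be its covariance, and let $g_\Gamma$ be the $\mathrm N(0,\Gamma)$ density. Set
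$$k=q+\lceil\log J\rceil,\qquad R=(\log q)^{1/4},\qquad Q=[-R,R]^p.$$
Fix a smooth $\chi_0:\mathbb R^p\to[0,1]$ that equals one near the origin and is supported in $[-1/2,1/2]^p$. Put $\chi(s)=\chi_0(s/R)$ and
$$h=\chi g_\Gamma,\qquad h_1(s)=-q^{-1/2}\nabla h(s)+\sum_lc_l\{h(s-x_l/\sqrt q)-h(s)\}.$$
We take $q$ large enough that $R\ge1$ and $h_1$ is supported in $Q$.

Call the fold *regular* if $\Gamma\succeq I_p/R$ and every polynomial $\psi$ of degree at most $k$ satisfies
$$\|\psi\|_{L^2(Q)}^2\le q^{1/8}\int_Q\psi^2\,d\mu,\qquad\Big|\int\psi\chi\,d\mu-\int\psi h\,ds\Big|\le q^{-1/8}\|\psi\|_{L^2(Q)}.\tag{5}$$
Here $L^2(Q)$ refers to Lebesgue measure. On a regular fold, there are unique polynomials $\psi_1$ (scalar) and $\psi_2$ (vector valued) of degree at most $k$ such that, for all such $\psi$,
$$\int_Q\psi_1\psi\,d\mu=\int\psi h\,ds-\int\psi\chi\,d\mu,\qquad\int_Q\psi_2\psi\,d\mu=\int\psi h_1\,ds.\tag{6}$$
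Define
$$\gamma=\chi(S)+\psi_1(S)\mathbf 1_Q(S),\qquad\beta=\gamma f(0)+\psi_2(S)\mathbf 1_Q(S).$$
If the fold is not regular, set $\gamma=0$ and $\beta=0$.

### 3.2 Combining the populations

Carry out Section 3.1 and solve (3) three times, rotating the roles of the folds. Index the rotations by $a\in[3]$. Let $\hat\Pi^a$ be the orthogonal projection onto the space estimated in rotation $a$. Let $\tilde U$ hold the leading $r$ eigenvectors of $\frac13\sum_a\hat\Pi^a$. Our estimator is $\tilde B=(\tilde b_1,\dots,\tilde b_J)$, where
$$\tilde b_j=\frac13\sum_{a=1}^3P_{\tilde U,\hat D_j^a}\,f_j^a(0).$$
Its rank is at most $r$.

### 3.3 Implementation details

The rank need not be known. Under our assumptions, the number of eigenvalues of $\hat G$ above $1/(2K)$ equals $r$ with probability tending to one. Conditions (5) and equations (6) involve only finite-dimensional linear algebra. However, $\mu$ has up to $2^q$ atoms, so direct computation is exponential in $q$. The estimator is designed to establish what is attainable, and we make no claim about its performance in small samples.

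## 4 Asymptotic properties

We fix $p$, $r$ and $K$, and let everything else vary with $n$. Subjects are independent, and identically distributed within each population. Failure and censoring times are independent given $x$, and follow-up ends at time $\tau$. Let $\Lambda_j$ be the cumulative baseline hazard. For a subject from population $j$, define
$$\varphi_l(t)=E\{\mathbf 1(y\ge t)e^{x^\top b_j}x^{\otimes l}\}\quad(l=0,1,2),\qquad D_j=\int_0^\tau(\varphi_2-\varphi_1\varphi_1^\top/\varphi_0)\,d\Lambda_j .$$
We assume the following for every $j$.

- **(A1)** $\|x\|\le K$, $\|b_j\|\le K$, $\Lambda_j(\tau)\le K$ and $\Pr(y\ge\tau)\ge1/K$.
- **(A2)** $D_j\succeq I_p/K$.
- **(A3)** $B_*$ has rank $r$, and the $r$th largest eigenvalue of $G=n^{-1}\sum_jn_jb_jb_j^\top$ is at least $1/K$.
- **(A4)** The predictor $x$ has a Lebesgue density bounded by $K$.

Conditions (A1)–(A3) are uniform versions of the usual regularity conditions. Condition (A4) is additional, and it requires no smoothness. Define
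$$W_j=(U_\perp^\top D_j^{-1}U_\perp)^{-1},\qquad\mathcal I=\sum_{j=1}^Jn_j\,v_jv_j^\top\otimes W_j,\qquad\sigma^2(A)=\operatorname{vec}(A)^\top\Sigma\operatorname{vec}(A).$$
The eigenvalues of $\mathcal I/n$ are bounded away from zero and infinity.

**Theorem 1.** *There is a constant $C_0$, depending only on $p$ and $K$, with the following property. Consider any sequence of models satisfying (A1)–(A4) with*
$$m\to\infty\qquad\text{and}\qquad m\ge C_0\log\log(3J).$$

*(i) With probability tending to one, $\operatorname{col}(\tilde U)=\operatorname{col}(U+U_\perp\tilde\Theta)$ for a unique $\tilde\Theta$, and*
$$\mathcal I^{1/2}\operatorname{vec}(\tilde\Theta)\xrightarrow{d}\mathrm N(0,I_{r(p-r)}).$$
*In particular, $\|\tilde U\tilde U^\top-\Pi\|=O_P(n^{-1/2})$.*

*(ii) For any deterministic sequence of matrices $A=(a_1,\dots,a_J)$ with $o(m)$ nonzero columns,*
$$\operatorname{tr}\{A^\top(\tilde B-B_*)\}=\sigma(A)Z_n+O_P\Big(\frac{\sum_j\|a_j\|}{\sqrt{nm}}\Big),\qquad Z_n\xrightarrow{d}\mathrm N(0,1).$$

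The proof is in Appendices A–C. Its main point is that, by (A4), the atoms of $\mu$ fill the cube $Q$ down to an exponentially small scale. Polynomials of degree up to $e^{cq}$ therefore cannot distinguish $\mu$ from a normal law. Matching $k$ moments leaves a bias of order $e^{-k}$, so the bias can be made doubly exponentially small in $q$.

To interpret the theorem, let $P_j=P_{U,D_j}$ and $g_A=\sum_jv_j\otimes U_\perp^\top(I_p-P_j)^\top a_j$. As in Molstad and Patra (2021), the variance has two parts:
$$\sigma^2(A)=\sum_{j=1}^J\frac{a_j^\top U(U^\top D_jU)^{-1}U^\top a_j}{n_j}+g_A^\top\mathcal I^{-1}g_A.\tag{7}$$
The first part is the cost of estimating the $v_j$ with the factor space known. The second is the cost of estimating the factor space.

When $J$ is fixed, part (ii) applies to every $A$, and $\tilde B$ has the limit found by Molstad and Patra. When $J$ grows, take a unit vector $a$ orthogonal to the factor space and a population with $\|v_j\|$ bounded away from zero. Then $a^\top\tilde b_j$ is asymptotically normal with variance of order $1/n$. A separate fit gives variance of order $1/n_j$, and $n_j$ may be as small as $C_0\log\log J$.

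No estimator can improve the order of the growth condition.

**Theorem 2.** *There are positive constants $K_0$ and $c_0$, depending only on $p$, with the following property. If $K\ge K_0$ and $n_1=\dots=n_J=m\le c_0\log\log J$, then*
$$\liminf_{J\to\infty}\ \inf_{\check\Pi}\ \sup\ \Pr\Big\{\|\check\Pi-\Pi\|\ge\frac{(\log J)^{c_0/2}}{\sqrt J}\Big\}\ge\frac12 .$$
*The infimum is over all estimators, and the supremum is over models satisfying (A1)–(A4).*

Since $n\ge J$, uniform $\sqrt n$-consistency is impossible in this range. The proof in Appendix D uses a known baseline hazard and purely administrative censoring. Our last result shows that (A4) cannot be dropped from Theorem 1.

**Proposition 1.** *There are positive constants $K_1$ and $c_1$, depending only on $p$, with the following property. If $K\ge K_1$ and $n_1=\dots=n_J=m\le c_1\log J$, then*
$$\liminf_{J\to\infty}\ \inf_{\check\Pi}\ \sup\ \Pr\{\|\check\Pi-\Pi\|\ge J^{-2/5}/4\}\ge\frac12,$$
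*where the supremum is over models satisfying (A1)–(A3).*

## 5 Discussion

With continuous predictors, the covariance (2) remains attainable down to populations of size $\log\log J$, up to a constant factor, and not below. We have not matched the constants $c_0$ and $C_0$. Theorem 1 concerns $\tilde B$, and does not assert that the constrained maximum partial likelihood estimator has the same property. Like the original limit theorem, it keeps $p$ fixed and does not use sparsity. Part (ii) does not cover averages of the $b_j$ over all populations. Growing $p$, mixed discrete and continuous predictors, and faster computation are natural next steps.

## Appendix A: Preliminary bounds

In Appendices A–C, the constants $c,C>0$ depend only on $p$, $K$ and $\chi_0$. All $o(\cdot)$ terms are uniform in $j$.

We have $\sigma^2(A)=\max_{\eta\in\operatorname{col}(T)}\{2\operatorname{vec}(A)^\top\eta-\eta^\top\mathbf D\eta\}$. Discarding five subjects per population therefore changes $\sigma^2(A)$, and likewise $\mathcal I$, by a factor $1+O(1/m)$. So we may assume $n_j=6q_j$.

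Fix a rotation, and let $\mathcal F$ be generated by the pilot folds of all populations. In Appendices A and B we suppress $j$. Let $N_i$ be the counting process of subject $i$ and $M_i$ its martingale (Andersen and Gill, 1982). Put
$$\xi=\frac{D^{-1}}{2q}\sum_{i\in\text{score fold}}\int_0^\tau(x_i-\varphi_1/\varphi_0)\,dM_i .$$
The summands are bounded and have mean zero, and $\operatorname{Cov}(\xi)=(2qD)^{-1}$.

**Lemma 1.**

*(a) The law of $z$ is $e^{b^\top\zeta/2}$ times a symmetric measure in $\zeta$. Moreover, $Ezz^\top\succeq cI_p$, and $E\sin^2(\omega^\top z/2)\ge c\min(\|\omega\|^2,1)$ for all $\omega\in\mathbb R^p$.*

*(b) $\Pr(\|u_*\|>t)\le Ce^{-cqt^2}$ for all $t>0$, and $E\|\hat D-D\|^2\le C/q$.*

*(c) We have $\sum_l\|c_l\|\le C$, $E\{f(u_*)\mid\mathcal F\}=b$ and $E\{\|f(u_*)-b\|^2\mid\mathcal F\}\le C/q$. Moreover,*
$$E\|f(u_*)-b-\xi\|^2\le C/q^2,\qquad E\|f'(0)\|^2\le C/q,\qquad E\|f(0)-b-\xi\|\le C/q.$$

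*Proof.* (a) Let $d=x_1-x_2$ and $Y(t)=\Pr(y_1\ge t\mid x_1)\Pr(y_2\ge t\mid x_2)$. Given $x_1,x_2$, the probability that $\delta_1=1$ and $y_1<y_2$ is $e^{x_1^\top b}\int Y\,d\Lambda$. The same holds with the indices exchanged. The ratio of the two probabilities is $e^{b^\top d}$, which proves the first claim.

Next,
$$Ezz^\top=\int E\{dd^\top Y(e^{x_1^\top b}+e^{x_2^\top b})\}\,d\Lambda,\qquad D=\int\frac{E\{dd^\top Ye^{(x_1+x_2)^\top b}\}}{2\varphi_0}\,d\Lambda .$$
By (A1), $\varphi_0\ge c$. Hence $Ezz^\top\succeq cD\succeq cI_p$, and in particular $\Pr(z\neq0)\ge c$.

For $\|\omega\|\le1/K$ we have $|\omega^\top z/2|\le1$, so the sine bound follows from the second moment bound. For $\|\omega\|>1/K$, the variable $\omega^\top d$ has density at most $C/\|\omega\|$ and lies in an interval of length $4K\|\omega\|$. Thus $\Pr\{|\sin(\omega^\top d/2)|\le\epsilon\}\le C\epsilon$. Since $z\in\{0,d,-d\}$,
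$$E\sin^2(\omega^\top z/2)\ge\epsilon^2\{\Pr(z\ne0)-C\epsilon\}.$$
Take $\epsilon$ to be a small constant.

(b) By (a), $E(ze^{-b^\top z/2})=0$. Outside an event of probability $Ce^{-cq}$, we have $q^{-1}\sum_iz_iz_i^\top\succeq cI_p$. The pilot criterion is then strongly convex on the ball, so $\|u_*\|\le C\|q^{-1}\sum_iz_ie^{-b^\top z_i/2}\|$. Hoeffding's inequality and $\|u_*\|\le2K$ give the tail bound.

For any fold, let $\Phi_l$ be the empirical version of $\varphi_l$. Let $\bar x=\Phi_1/\Phi_0$ and $\mathcal V=\Phi_2/\Phi_0-\bar x\bar x^\top$, both set to zero on an empty risk set. The identity
$$\bar x-\varphi_1/\varphi_0=\{\Phi_1-\varphi_1-\bar x(\Phi_0-\varphi_0)\}/\varphi_0$$
gives $\sup_tE\|\bar x-\varphi_1/\varphi_0\|^2\le C/q$. The observed information per subject at $b$ is
$$\frac1{2q}\sum_i\int\mathcal V\,dN_i=\frac1{2q}\sum_i\int\mathcal V\,dM_i+\int(\Phi_2-\Phi_1\bar x^\top)\,d\Lambda.\tag{8}$$
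It is therefore within $Cq^{-1/2}$ of $D$ in $L^2$. The observed information is Lipschitz in its argument. Raising the eigenvalues is the Frobenius projection onto a convex set that contains $D$. This proves (b).

(c) The bound on $\sum_l\|c_l\|$ is immediate from (4). It implies that $f$, $f'$ and $f''$ are bounded on $\|u\|\le2K$.

Let $w(t)$ be the ratio of the sums $\sum_le^{x_l^\top b}$ and $\sum_le^{x_l^\top\hat b}$ over the score fold's risk set at $t$, with $w=1$ if that set is empty. Given $\mathcal F$, it is predictable, and $|w-1|\le C\|u_*\|$. Since $\sum_i\mathbf 1(y_i\ge t)e^{x_i^\top b}(x_i-\bar x)=0$,
$$f(u_*)=b+\frac{\hat D^{-1}}{2q}\sum_i\int w\,(x_i-\bar x)\,dM_i,$$
$$f'(u_*)=I_p+\frac{\hat D^{-1}}{2q}\sum_i\Big\{\int w\,(x_i-\bar x)\bar x^\top dM_i-\int w\,\mathcal V\,dN_i\Big\}.$$
The first formula gives the conditional mean and variance. The integrand $\hat D^{-1}w(x_i-\bar x)$ is within $Cq^{-1/2}$ of $D^{-1}(x_i-\varphi_1/\varphi_0)$ in $L^2$. The martingale isometry then gives $E\|f(u_*)-b-\xi\|^2\le C/q^2$.

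The second formula, (8) and (b) give $E\|f'(u_*)\|^2\le C/q$, and hence the bound on $f'(0)$. Finally,
$$\|f(0)-f(u_*)\|\le C\|u_*\|(\|f'(0)\|+\|u_*\|),\tag{9}$$
which yields the last claim. ∎

## Appendix B: Moment matching

**Lemma 2.** *Under the conditions of Theorem 1, the matching fold is regular with probability $1-o(1)$.*

*Proof.* We first approximate a slightly smoothed version of $\mu$. Let $\eta=k^{-4p-6}$, and let $\mu_\eta$ be the density of $\mu*\mathrm N(0,\eta^2I_p)$. The covariance of $\mu$ is
$$\Gamma=(4q)^{-1}\sum_iz_iz_i^\top\operatorname{sech}^2(\hat b^\top z_i/2).$$
By Lemma 1(a), $cI_p\preceq\Gamma\preceq CI_p$ with probability $1-o(1)$.

The characteristic function $\hat\mu$ satisfies
$$|\hat\mu(\omega)|^2=\prod_{i=1}^q\Big\{1-\operatorname{sech}^2\Big(\frac{\hat b^\top z_i}2\Big)\sin^2\Big(\frac{\omega^\top z_i}{2\sqrt q}\Big)\Big\}.$$
Independence and Lemma 1(a) give $E|\hat\mu(\omega)|\le\exp\{-c\min(\|\omega\|^2,q)\}$. Therefore
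$$E\int_{\|\omega\|>\log q}|\hat\mu(\omega)|e^{-\eta^2\|\omega\|^2/2}\,d\omega\le Ce^{-c(\log q)^2}+C\eta^{-p}e^{-cq}.$$
We have $\log k\le\log(q+1)+\log\log(3J)$. For $C_0$ large enough, the last term is thus at most $Ce^{-cq/2}$. This is the only use of the growth condition.

For $\|\omega\|\le\log q$, expanding each factor of $\hat\mu$ gives
$$|\hat\mu(\omega)-e^{-\omega^\top\Gamma\omega/2}|\le C\|\omega\|^3q^{-1/2}.$$
Fourier inversion and Markov's inequality now show that, with probability $1-o(1)$,
$$\sup_s|\mu_\eta(s)-g_\Gamma(s)|\le q^{-1/4}.\tag{10}$$

Work on this event, with $cI_p\preceq\Gamma\preceq CI_p$. Let $\psi$ have degree at most $k$ and $\|\psi\|_{L^2(Q)}=1$. Expansion in Legendre polynomials gives $\sup_Q|\psi|\le(k+1)^p$. The Markov brothers' inequality states that $\sup|\psi'|\le k^2\sup|\psi|$ for a polynomial of degree $k$ on $[-1,1]$. Applied in each coordinate, it shows that $\psi$ and $\psi^2$ are bounded and Lipschitz on $Q$ with constant $Ck^{2p+2}$.

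Let $\chi_1(s)=\min\{1,\operatorname{dist}(s,Q^c)/\epsilon\}$, where $\epsilon=c'k^{-2p-3}$. Since $R^p\le k$ for large $q$, a small constant $c'$ ensures $\int\chi_1\psi^2\,ds\ge1/2$.

Both $\chi_1\psi^2$ and $\chi\psi$ are Lipschitz on $\mathbb R^p$ with constant $Ck^{4p+5}$. Their integrals against $\mu$ and $\mu_\eta$ therefore differ by at most $Ck^{4p+5}\eta\le C/q$. Also, $\min_Qg_\Gamma\ge ce^{-CR^2}=q^{-o(1)}$. For large $q$, (10) gives
$$\int_Q\psi^2\,d\mu\ge\tfrac12\big(\min_Qg_\Gamma-q^{-1/4}\big)-C/q\ge q^{-1/8},$$
$$\Big|\int\psi\chi\,d\mu-\int\psi h\,ds\Big|\le(2R)^{p/2}q^{-1/4}+C/q\le q^{-1/8}.$$
These are the inequalities (5). ∎

**Lemma 3.** *Let $\rho=\beta-\gamma b-\xi$. Under the conditions of Theorem 1,*
$$\|E(\rho\mid\mathcal F)\|\le\frac C{Jq},\qquad E\|\rho\|^2=o(1/q),\qquad E(\gamma-1)^2=o(1).$$

*Proof.* Let $\mathcal G$ be generated by $\mathcal F$, the score fold, and the unordered pairs $\{z_i,-z_i\}$ of the matching fold. Regularity, $\mu$, $h$, $h_1$, $\psi_1$ and $\psi_2$ are all $\mathcal G$-measurable. By Lemma 1(a), the law of $S$ given $\mathcal G$ is
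$$\mathcal Z^{-1}e^{\sqrt q\,u_*^\top s}\mu(ds).$$
Since $\mu$ is centered, Jensen's inequality gives $\mathcal Z\ge1$.

On a regular fold, $h$ and its first two derivatives are bounded by a power of $R$, up to a constant. Taylor expansion gives $h_1=-q^{-1/2}f'(0)\nabla h+O(q^{-1+o(1)})$ on $Q$. Taking $\psi=\psi_1$, and then the coordinates of $\psi_2$, in (5) and (6) yields
$$\int_Q\psi_1^2\,d\mu\le q^{-1/8},\qquad\int_Q\|\psi_2\|^2d\mu\le q^{1/8+o(1)}\Big(\frac{\|f'(0)\|^2}q+\frac1{q^2}\Big).\tag{11}$$

*Bias.* Let $H(u)=\int h(s)e^{\sqrt q\,u^\top s}ds$. Integration by parts and translation give
$$\int h_1(s)e^{\sqrt q\,u^\top s}ds=\{f(u)-f(0)\}H(u).$$
On a regular fold, consider the signed measures
$$(\chi+\psi_1\mathbf 1_Q)\,d\mu-h\,ds\qquad\text{and}\qquad\psi_2\mathbf 1_Q\,d\mu-h_1\,ds.$$
They are supported in $Q$ and have total variation at most $Cq$. By (6), they annihilate all polynomials of degree at most $k$.

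For large $q$ we have $|\sqrt q\,u_*^\top s|\le q/30\le k/30$ on $Q$, whatever the value of the pilot. The exponential therefore differs from its Taylor polynomial of degree $k$ by at most $\sum_{l>k}(e/30)^l\le e^{-2k}$. It follows that
$$E(\gamma\mid\mathcal G)=\frac{H(u_*)}{\mathcal Z}+O(qe^{-2k}),\qquad E(\beta\mid\mathcal G)=f(u_*)\frac{H(u_*)}{\mathcal Z}+O(qe^{-2k}).$$
Hence $\|E\{\beta-\gamma f(u_*)\mid\mathcal G\}\|\le Cqe^{-2k}\le C/(Jq)$. On an irregular fold this expectation is zero.

Given $\mathcal F$, the variable $\gamma$ depends only on the matching fold, and $f(u_*)$ only on the score fold. Lemma 1(c) gives $E[\gamma\{f(u_*)-b\}\mid\mathcal F]=0$. Since $E(\xi\mid\mathcal F)=0$, the first claim follows.

*Second moments.* On $Q$, the conditional density of $S$ with respect to $\mu$ is at most $L=\exp(R\sqrt{pq}\,\|u_*\|)$. By Lemma 1(b), every fixed moment of $L$ is at most $Ce^{C'R^2}=q^{o(1)}$.

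Given $\mathcal G$, the statistic $S$ has mean $O(\sqrt q\|u_*\|)$ and bounded variance. So $S=O_P(1)$, and $\chi(S)=1$ with probability $1-o(1)$. With Lemma 2 and (11), this gives
$$E(\gamma-1)^2\le o(1)+2q^{-1/8}EL=o(1).$$
It also follows from (11) that $E(\gamma^2\mid\mathcal F)\le2+2L$.

Now write
$$\rho=\{\beta-\gamma f(0)\}+\gamma\{f(0)-f(u_*)\}+(\gamma-1)\{f(u_*)-b\}+\{f(u_*)-b-\xi\}.$$
Because $f'(0)$ is bounded, Lemma 1(c) gives $E\|f'(0)\|^4\le C/q$. The four terms have the following second moments.

1. The first is at most $q^{-11/8+o(1)}$, by (11) and the Cauchy–Schwarz inequality.
2. The second is at most $q^{-3/2+o(1)}$, by conditional independence, (9) and Hölder's inequality.
3. The third is at most $Cq^{-1}E(\gamma-1)^2$, by conditional independence and Lemma 1(c).
4. The fourth is at most $Cq^{-2}$, by Lemma 1(c).

Each is $o(1/q)$. ∎

## Appendix C: Proof of Theorem 1

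Let $\xi_j^a$ denote $\xi$ for population $j$ in rotation $a$, and let $\bar\xi_j=\frac13\sum_a\xi_j^a$. Each fold is the score fold exactly once. So the $\bar\xi_j$ are independent and centered, with covariances $(n_jD_j)^{-1}$.

Any sum $\sum_j\alpha_j^\top\bar\xi_j$ with deterministic $\alpha_j$ is a sum of independent centered terms, one per subject. A term from population $j$ is bounded by $C\|\alpha_j\|/n_j$. This is at most $Cm^{-1/2}$ times the standard deviation of the sum. By Lindeberg's theorem, every such standardized sum is asymptotically $\mathrm N(0,1)$.

Define
$$\operatorname{vec}\Theta^a=\mathcal I^{-1}\sum_jn_j\,v_j\otimes W_jU_\perp^\top\xi_j^a,\qquad\Theta_0=\frac13\sum_a\Theta^a.$$
Direct calculation gives $\operatorname{Cov}(\operatorname{vec}\Theta_0)=\mathcal I^{-1}$.

**Part (i).** Fix a rotation. Lemma 1(b) gives $E\|\hat G-G\|\le Cm^{-1/2}$. The space estimated by (3) does not depend on the orthonormal bases chosen for $\operatorname{col}(\hat U)$ and $\operatorname{col}(\hat U_\perp)$. By (A3) and eigenspace perturbation, we may choose them $\mathcal F$-measurably so that
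$$\|\hat U-U\|+\|\hat U_\perp-U_\perp\|=o_P(1).$$

On an event in $\mathcal F$ of probability tending to one, $\operatorname{col}(U)=\operatorname{col}(\hat U+\hat U_\perp\Theta_*)$. Here $\Theta_*$ is $\mathcal F$-measurable, $\|\Theta_*\|\le1$ and $\Theta_*=o_P(1)$. We set $\Theta_*=0$ off this event. On the event, the matrix $O=\hat U_\perp^\top-\Theta_*\hat U^\top$ annihilates every $b_j$, and hence every $\gamma_jb_j$. Equation (3) becomes
$$\hat{\mathcal I}\operatorname{vec}(\hat\Theta-\Theta_*)=\sum_jn_j\,\hat v_j\otimes\hat W_jO(\xi_j^a+\rho_j),\qquad\hat{\mathcal I}=\sum_jn_j\,\hat v_j\beta_j^\top\hat U\otimes\hat W_j.\tag{12}$$

The weights $\hat v_j$, $\hat W_j$ and $O$ are bounded and $\mathcal F$-measurable. Their differences from $v_j$, $W_j$ and $U_\perp^\top$ tend to zero in $L^2$, uniformly in $j$. The same is true of $\beta_j-b_j$, by Lemma 3. Hence $\|\hat{\mathcal I}-\mathcal I\|=o_P(n)$.

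Given $\mathcal F$, the summands on the right of (12) are independent. By Lemma 3, the terms involving $\rho_j$ have conditional mean at most $C\sum_jn_j/(Jn_j)=C$ in norm. The trace of their conditional covariance has expectation at most $C\sum_jn_j^2E\|\rho_j\|^2=o(n)$.

The $\xi_j^a$ are centered and independent of $\mathcal F$. Replacing their weights by the population versions therefore causes an error with second moment $o(n)$. Consequently,
$$\hat\Theta-\Theta_*=\Theta^a+o_P(n^{-1/2}).$$

The projection onto $\operatorname{col}(\hat U+\hat U_\perp\Theta)$ is a smooth function of $\Theta$. Its derivative at zero is $E\mapsto\hat U_\perp E\hat U^\top+\hat UE^\top\hat U_\perp^\top$. Since $\Theta_*=o_P(1)$,
$$\hat\Pi^a-\Pi=U_\perp\Theta^aU^\top+U(\Theta^a)^\top U_\perp^\top+o_P(n^{-1/2}).$$
For a small symmetric matrix $E$, the leading $r$-dimensional eigenspace of $\Pi+E$ is $\operatorname{col}(U+U_\perp\Theta)$ with $\Theta=U_\perp^\top EU+O(\|E\|^2)$. Averaging over $a$ gives
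$$\tilde\Theta=\Theta_0+o_P(n^{-1/2}).\tag{13}$$
Part (i) follows from the Cramér–Wold device.

**Part (ii).** The space $\operatorname{col}(T)$ consists of the vectorized matrices whose columns are $U\alpha_j+U_\perp\Theta v_j$, for arbitrary $\alpha_j$ and $\Theta$. We use the identity $D_j(I_p-P_j)=U_\perp W_jU_\perp^\top$. It shows that the $\mathbf D$-orthogonal projection of $(\bar\xi_1,\dots,\bar\xi_J)$ onto this space has columns
$$\ell_j=P_j\bar\xi_j+(I_p-P_j)U_\perp\Theta_0v_j .$$
The projection matrix is $\Sigma\mathbf D$. So $\sum_ja_j^\top\ell_j$ has variance $\sigma^2(A)$, and it is asymptotically normal after standardization.

Since $P_jD_j^{-1}U_\perp=0$, the vectors $P_j\bar\xi_j$ are uncorrelated with $\Theta_0$. This proves (7), and hence
$$\sigma^2(A)\ge c\sum_j\|U^\top a_j\|^2/n_j+c\|g_A\|^2/n.\tag{14}$$

Let $\Delta=U_\perp\tilde\Theta=O_P(n^{-1/2})$, and let $\tilde P_j^a=P_{\tilde U,\hat D_j^a}=P_{U+\Delta,\hat D_j^a}$. This matrix fixes $b_j+\Delta v_j$, so
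$$\tilde P_j^af_j^a(0)-b_j=\tilde P_j^a\{f_j^a(0)-b_j\}+(I_p-\tilde P_j^a)\Delta v_j .$$
Uniformly in $j$, we have
$$\|\tilde P_j^a-P_{U,\hat D_j^a}\|\le C\|\Delta\|,\qquad\|P_{U,\hat D_j^a}-P_j\|\le C\|\hat D_j^a-D_j\|.$$
Replace $\tilde P_j^a$ by $P_{U,\hat D_j^a}$ in the first term and by $P_j$ in the second. By Lemma 1, this changes the contrast by $O_P\{(nm)^{-1/2}\sum_j\|a_j\|\}$.

Next, Lemma 1 gives
$$E\big|a_j^\top\big[P_{U,\hat D_j^a}\{f_j^a(0)-b_j\}-P_j\xi_j^a\big]\big|\le C\|U^\top a_j\|/n_j.$$
Sum this over the $o(m)$ nonzero columns. The Cauchy–Schwarz inequality and (14) show that the total is $o\{\sigma(A)\}$.

Finally, $\sum_ja_j^\top(I_p-P_j)\Delta v_j=g_A^\top\operatorname{vec}\tilde\Theta$. By (13) and (14), replacing $\tilde\Theta$ by $\Theta_0$ costs $o_P\{\sigma(A)\}$. Thus
$$\operatorname{tr}\{A^\top(\tilde B-B_*)\}=\sum_ja_j^\top\ell_j+o_P\{\sigma(A)\}+O_P\Big\{(nm)^{-1/2}\sum_j\|a_j\|\Big\}.$$
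This proves (ii). When $\sigma(A)=0$, the first two terms vanish and $Z_n$ may be any standard normal variable. ∎

## Appendix D: Proof of Theorem 2

We construct two priors, concentrated on different factor spaces, whose mixture laws cannot be told apart. An estimator may ignore subjects, so we may take $m=\lfloor c_0\log\log J\rfloor$. Constants here depend only on $p$.

**A submodel.** Let $\Lambda_j(t)=t$, and censor every subject at $\tau=1$. Let the predictors have a density $F_j$ on $[0,1]^p$ with values in $[1/2,2]$. With $e_1,\dots,e_p$ the standard basis, set
$$b_j=-v_j(e_1+\theta e_p)-o_j,\qquad v_j\in[1,2],\quad\theta\in[0,1].$$
Here the $v_j$ are scalars, and $o_j$ cycles through $0,e_2,\dots,e_r$. The factor space is spanned by $e_1+\theta e_p,e_2,\dots,e_r$.

Conditions (A1), (A2) and (A4) hold for large $K_0$. So does (A3). Indeed, in the basis just given, each cycle of $r$ populations forms a triangular matrix with bounded entries and diagonal entries of modulus at least one.

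Fix a population. Its data have density
$$p_{F,v,\theta}=\prod_{i=1}^mF(x_i)\,w_i^{\delta_i}e^{-w_iy_i},\qquad w_i=e^{x_i^\top b},$$
with respect to a measure $\lambda$ of total mass $2^m$. These densities lie in $[e^{-Cm},e^{Cm}]$. Their first two $\theta$-derivatives are bounded by $e^{Cm}$.

Let $s=(x_{i1})_{i\le m}$ and $s'=(x_{ip})_{i\le m}$. Expanding the exponentials gives
$$p_{1,v,\theta}=\sum_{\alpha\in\mathbb N_0^m}A_\alpha e^{-v(\alpha^\top s+\theta\alpha^\top s')},\qquad\sum_\alpha|A_\alpha|e^{2|\alpha|}\le(e^2e^{e^2})^m\le e^{10m}.\tag{15}$$
The $A_\alpha$ depend on the data but not on $v$ or $\theta$. At the base point $(F,v,\theta)=(1,1,0)$, the derivative in $\theta$ is
$$\dot p=-\sum_\alpha A_\alpha(\alpha^\top s')e^{-\alpha^\top s}.$$
We will approximate $\dot p$ by a signed mixture of densities with $\theta=0$. The idea is that the numbers $\alpha^\top s$ are usually distinct, so that $\alpha^\top s'$ is a function of $\alpha^\top s$.

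**Step 1: mixing over $v$, with weights that depend on the design.** Let $d=C_1m$, where the integer $C_1\ge1$ is chosen below. Put
$$\epsilon=e^{-d},\qquad\kappa=\epsilon^216^{-d}/4,\qquad H=\lceil d^2/(\epsilon\kappa)\rceil.$$
Divide $[0,1]^p$ into cubes of side $1/H$. Define $\bar s$ and $\bar s'$ by moving each $x_i$ to the center of its cube. Call the design *good* if the numbers $\alpha^\top\bar s$ with $|\alpha|\le d$ are separated by at least $\kappa$.

There are at most $4^d$ such indices. For a bad design, some pair $\alpha\ne\alpha'$ satisfies $|(\alpha-\alpha')^\top s|\le2\kappa$. For each pair, this set has Lebesgue measure at most $4\kappa$. So the bad designs have measure at most $\epsilon^2$.

For a good design, let $\phi$ be the piecewise linear function on $[0,\infty)$ with
$$\phi(\alpha^\top\bar s)=-\alpha^\top\bar s'\qquad(|\alpha|\le d),$$
constant after its last node. Then $|\phi|\le d$, and $\phi$ is Lipschitz with constant $d/\kappa$. It is constant on $[d,\infty)$. For a bad design, set $\phi=0$. In both cases $\phi$ depends only on the cubes, and is invariant under permutations of the subjects.

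Let $M\ge2d$ be an integer. Where $-M\log|\cos\vartheta|\le d$, we have $\tan^2\vartheta\le4d/M$. So the even periodic function $\vartheta\mapsto\phi(-M\log|\cos\vartheta|)$ is Lipschitz with constant $2d\sqrt{dM}/\kappa$.

Jackson's theorem states that a $2\pi$-periodic function with Lipschitz constant $L$ is within $CL/M$ of a trigonometric polynomial of degree $M$ (DeVore and Lorentz, 1993). Take $M=\lceil Cd^3/(\epsilon\kappa)^2\rceil$. Let $\Psi(y)=\sum_{l=0}^Mg_ly^l$ be the best uniform approximation to $\phi(-M\log|y|)$ on $[-1,1]$. Then
$$\sup_{t\ge0}|\Psi(e^{-t/M})-\phi(t)|\le\epsilon,\qquad\sup_{[-1,1]}|\Psi|\le d+1.$$
Bernstein's growth inequality gives $|\Psi(y)|\le(1+\sqrt2)^M\sup_{[-1,1]}|\Psi|$ on the complex unit circle. By Cauchy's formula, $|g_l|\le(d+1)3^M$. Each $g_l=g_l(x_1,\dots,x_m)$ is symmetric and depends only on the cubes.

By (15),
$$\mathcal E:=\dot p-\sum_{l=0}^Mg_l\,p_{1,1+l/M,0}=-\sum_\alpha A_\alpha e^{-\alpha^\top s}\big\{\alpha^\top s'+\Psi(e^{-\alpha^\top s/M})\big\}.$$
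For a good design and $|\alpha|\le d$, the expression in braces has modulus at most $\epsilon+d^2/(\kappa H)+d/H\le3\epsilon$. For $|\alpha|>d$, its modulus is at most $3|\alpha|\le3\epsilon e^{2|\alpha|}$. Thus $|\mathcal E|\le3\epsilon e^{10m}$ on good designs. On bad designs, $|\mathcal E|=|\dot p|\le e^{10m}$. Hence
$$\int\mathcal E^2\,d\lambda\le10\cdot2^me^{20m}\epsilon^2.\tag{16}$$

**Step 2: removing the dependence on the design.** A prior cannot depend on the observed predictors. We obtain the same effect by mixing over $F$. For any cubes $\mathcal C_1,\dots,\mathcal C_m$, inclusion–exclusion gives
$$\sum_{I\subseteq[m]}(-1)^{m-|I|}\prod_{i=1}^m\Big\{1+\frac1m\sum_{l\in I}\mathbf 1_{\mathcal C_l}(x_i)\Big\}=m^{-m}\sum_{\varsigma}\prod_{i=1}^m\mathbf 1_{\mathcal C_{\varsigma(i)}}(x_i),$$
where $\varsigma$ ranges over the permutations of $[m]$.

Let $g$ be a symmetric function of the cubes. Multiply this identity by $g(\mathcal C_1,\dots,\mathcal C_m)$ and sum over all $H^{pm}$ tuples. The right side becomes $m!\,m^{-m}g(x_1,\dots,x_m)$. Each function in braces takes values in $[1,2]$, so it normalizes to an admissible density. Therefore $g$ is a signed mixture of products $\prod_iF(x_i)$, with total variation at most $(4eH^p)^m\sup|g|$.

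Apply this to each $g_l$. We obtain a finitely supported signed measure $\nu$ on admissible pairs $(F,v)$ such that
$$\dot p-\int p_{F,v,0}\,d\nu=\mathcal E,\qquad\|\nu\|\le(M+1)(d+1)3^M(4eH^p)^m\le\exp(e^{Cd}).\tag{17}$$
Integrating against $\lambda$ shows that $\nu$ has total signed mass $-\int\mathcal E\,d\lambda$.

**Step 3: two priors.** Let $\theta_1=e^m/\sqrt J$, and write $\nu=\nu_+-\nu_-$. Let $\pi_\circ$ be the point mass at $(F,v)=(1,1)$. Draw the pairs $(F_j,v_j)$ independently under one of two hypotheses:
$$\theta=0,\quad(F_j,v_j)\sim(1-\theta_1\|\nu_+\|)\pi_\circ+\theta_1\nu_+;$$
$$\theta=\theta_1,\quad(F_j,v_j)\sim(1-\theta_1\|\nu_-\|)\pi_\circ+\theta_1\nu_- .$$
Once $C_1$ is fixed, we take $c_0$ small enough that $e^{Cd}\le(\log J)^{1/2}$ in (17). Then $\|\nu\|=J^{o(1)}$, and both priors are probability measures for large $J$.

Let $\bar p_0$ and $\bar p_1$ be the mixture densities for one population. Taylor expansion in $\theta$ and (17) give
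$$\bar p_1-\bar p_0=\theta_1\Big(\mathcal E-p_{1,1,0}\int\mathcal E\,d\lambda\Big)+O\{\theta_1^2(1+\|\nu\|)e^{Cm}\}.$$
By (16) and $\bar p_0\ge e^{-Cm}$,
$$\int\frac{(\bar p_1-\bar p_0)^2}{\bar p_0}\,d\lambda\le e^{C'm}\{\theta_1^2\epsilon^2+\theta_1^4(1+\|\nu\|)^2\},$$
where $C'$ does not depend on $C_1$. Choose $C_1$ so that $e^{C'm}\epsilon^2\le e^{-3m}$. The sum of these divergences over the $J$ populations is then at most $e^{-m}+J^{-1+o(1)}$, which tends to zero. By Pinsker's inequality, so does the total variation distance between the two joint laws.

The two projections $\Pi$ are at distance $\theta_1(1+\theta_1^2)^{-1/2}\ge\theta_1/2$. Under one of the two priors, any estimator therefore errs by at least $\theta_1/4$ with probability at least $1/2-o(1)$. The same then holds under some model in the support of that prior. For large $J$, we have $\theta_1/4\ge(\log J)^{c_0/2}/\sqrt J$. ∎

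## Appendix E: Proof of Proposition 1

Use the hazards, censoring and vectors $o_j$ of Appendix D. Let $x$ be uniform on $\{0,e_1,\dots,e_p\}$, and set
$$b_j=v_j(e_1+\theta e_p)+o_j,\qquad v_j\in I=[1,1+20\pi].$$
Conditions (A1)–(A3) hold for large $K_1$.

The density for one population is $e^{d_1v-t_1e^v}e^{d_p\theta v-t_pe^{\theta v}}$ times a factor free of $(v,\theta)$. Here $d_l\in[0,m]$ is the number of failures among subjects with $x=e_l$, and $t_l\in[0,m]$ is their total time at risk. On $I$ the density is at least $e^{-Cm}$, and
$$p_{v,\theta}=p_{v,0}\{1+\theta v(d_p-t_p)\}+O(\theta^2e^{Cm}).\tag{18}$$
The function $v\mapsto p_{v,0}$ is entire and $2\pi\mathrm i$-periodic. It is bounded by $e^{Cm}$ when $\operatorname{Re}v\in I$.

Let $\phi(v)\propto\exp\{-\varrho(v-1-10\pi)^2/2\}$ integrate to one on $I$, where $e^{2\pi^2\varrho}=J^{1/16}$. Put $g(v)=v\phi(v)$ and
$$\nu(v)=\frac{g(v-2\pi\mathrm i)-g(v+2\pi\mathrm i)}{4\pi\mathrm i}.$$
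On $I$, the function $\nu$ is real and satisfies $|\nu|\le CJ^{1/16}\phi$.

Shift the contour of integration by $\pm2\pi\mathrm i$. On the vertical sides, $|g|\le C\sqrt\varrho\,e^{-48\pi^2\varrho}\le C/J$. Periodicity then gives $\int_I\nu\,dv=O(1/J)$, and
$$\int_Ip_{v,0}\,\nu\,dv=O(e^{Cm}/J),\qquad\int_Iv\,p_{v,0}\,\nu\,dv=\int_Iv\,p_{v,0}\,\phi\,dv+O(e^{Cm}/J).$$

Let $\epsilon=J^{-1/15}$. Compare $\theta_0=J^{-1/3}$, with prior density proportional to $\phi+\epsilon\nu$, against $\theta_1=(1+\epsilon)\theta_0$, with prior density $\phi$. The first prior is nonnegative for large $J$. By (18), the two mixture densities differ by $O(e^{Cm}J^{-2/3})$.

The sum of the chi-squared divergences over the populations is thus $O(e^{Cm}J^{-1/3})$. It tends to zero if $c_1$ is small. Since $\theta_1-\theta_0=J^{-2/5}$, the testing argument that ends Appendix D completes the proof. ∎
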